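# Optimal regularity and finite element approximation of planar boundary control problems with gradient state constraints in energy spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper we study Dirichlet boundary control of the two-dimensional Laplace equation, with $H^{1/2}(\Gamma)$ regularization and a constant bound on the length of the state gradient. The gradient bound turns out to produce a Signorini condition for its own Lagrange multiplier. On smooth simply connected domains, and for targets in $L^p(\Omega)$ with $p>4$, we prove that the state, the control and the multiplier are of class $C^{1,1/2}$. The exponent is optimal: on the disc it cannot be improved for an open set of targets, which contains polynomials. On convex polygons with quasi-uniform meshes, we prove that linear finite elements converge in the energy norm with every order less than $1/2$, for any target in $L^2(\Omega)$. No assumption is made on the active set.

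**Keywords:** optimal control problem, boundary control, gradient state constraints, energy space method, Signorini problem, optimal regularity, finite element

**Subject Classification:** 49N60, 49J20, 35R35, 30H20, 65N15, 65N30.

## 1. Introduction

Let $\Omega\subset\mathbb R^2\simeq\mathbb C$ be a bounded, simply connected Lipschitz domain with boundary $\Gamma$. Given a target $y_d\in L^2(\Omega)$ and constants $\alpha,y_b>0$, we consider the optimal control problem
$$
\min_{u\in H^{1/2}(\Gamma)}\ \frac12\|y-y_d\|_{0,\Omega}^2+\frac\alpha2|u|_{H^{1/2}(\Gamma)}^2 \tag{1.1}
$$
subject to
$$
-\Delta y=0\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma,\qquad |\nabla y|\le y_b\ \text{ in }\Omega. \tag{1.2}
$$
Here $|u|_{H^{1/2}(\Gamma)}:=\|\nabla y\|_{0,\Omega}$. After scaling we may take $y_b=1$.

Energy space regularization of Dirichlet controls was analyzed in [16]. Gong and Tan [10] used it to write state constrained problems as second order variational inequalities over harmonic functions. A related formulation with constant bounds on the state is treated in [13]. Boundary control under gradient constraints is mentioned as a possible extension in [10, Section 3.4], but it is not analyzed there.

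For distributed controls, gradient constraints have a considerable literature. We refer to [4] for optimality conditions with measure-valued multipliers, and to [6, 17] for error estimates. With energy regularization, the distributed problem becomes a variational inequality of elastoplastic torsion type [10, Section 2.2]. On convex domains its solution lies in $W^{2,p}(\Omega)$ when the data lie in $L^p(\Omega)$ (cf. [3]); see [8] for its approximation. These results do not apply to (1.1)–(1.2), because harmonic states can be neither truncated nor perturbed locally.

In this paper we ask how smooth the solution of (1.1)–(1.2) is, and whether the discretization proposed in [10] converges for it. We obtain the following results.

- If $\Gamma$ is smooth and $y_d\in L^p(\Omega)$ with $p>4$, then $y\in C^{1,1/2}(\overline\Omega)$. The Lagrange multiplier is a function $\lambda\in C^{1,1/2}(\Gamma)$ (Theorem 3.1).
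- On the disc there is a nonempty open set of targets in $L^p(\Omega)$, $4<p<\infty$, for which none of $y,u,\lambda$ is $C^{1,\gamma}$ for any $\gamma>1/2$ (Theorem 5.2). Thus the $W^{2,p}$ regularity of the distributed problem fails here for $p>4$, even for polynomial targets.
- On convex polygons with quasi-uniform meshes, the $H^1$ error of linear finite elements is $O(h^{1/2-\delta})$ for every $\delta>0$ (Theorem 4.1). We do not claim that this rate is optimal.

To our knowledge, the regularity and the approximation of (1.1)–(1.2) have not been treated in the literature.

The proofs view $\nabla y$ as a holomorphic function bounded by one. The closest work in function theory is that of Baratchart, Leblond and Seyfert [2]. They study approximation in the Hardy space under a pointwise bound, and derive optimality conditions from multiplicative variations, as we do in (2.5). Rotation arguments such as that of Lemma 3.2 are known for best approximation in Bergman spaces (cf. [12]). The exponent $1/2$ is the classical one for the Signorini problem [18, 1], and squaring a holomorphic function to exploit complementarity goes back to Lewy [14]. In our Signorini condition, however, the data depend quadratically on the unknown, at the critical scaling. We absorb this term by a smallness argument, in the spirit of the theory of half-harmonic maps [5].

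Section 2 contains the reformulation and the optimality conditions, Section 3 the regularity theory, and Section 4 the error analysis. The example showing optimality of the exponent is given in Section 5.

We write $A\lesssim B$ for $A\le CB$, where $C$ may depend on the data and on fixed exponents but not on the mesh size. We write $A\asymp B$ if $A\lesssim B\lesssim A$. The unit disc and circle are $\mathbb D$ and $\mathbb T$. Sobolev spaces are denoted by $H^k$ and Hardy spaces by $\mathcal H^k$. Standard facts about the latter can be found in [9].

## 2. Reformulation of the boundary control problem

In this section we eliminate the control and construct the Lagrange multiplier.

### 2.1. The variational inequality

Set
$$
V^0=\{v\in H^1(\Omega):\Delta v=0\},\qquad K=\{v\in V^0:|\nabla v|\le1\}.
$$
The optimal state $y$ is the unique minimizer over $K$ of $J(v)=\frac12\|v-y_d\|_{0,\Omega}^2+\frac\alpha2\|\nabla v\|_{0,\Omega}^2$. Define
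$$
\ell(v)=(y_d-y,v)-\alpha(\nabla y,\nabla v),\qquad \|v\|_\alpha^2=\|v\|_{0,\Omega}^2+\alpha\|\nabla v\|_{0,\Omega}^2 .
$$
Then
$$
J(v)-J(y)=\tfrac12\|v-y\|_\alpha^2-\ell(v-y)\qquad\forall v\in H^1(\Omega), \tag{2.1}
$$
and $y\in K$ is characterized by
$$
\ell(v-y)\le0\qquad\forall v\in K. \tag{2.2}
$$
Taking $v=y\pm1$ gives $\ell(1)=0$. Hence there is $\tilde y\in H^1(\Omega)$ with $-\Delta\tilde y=y_d-y$ in $\Omega$ and $\partial_n\tilde y=0$ on $\Gamma$. Put
$$
Dv=\partial_1v-i\partial_2v,\qquad F=Dy,\qquad G=D\tilde y,\qquad q=(G-\alpha F)\overline F .
$$
Then $\ell(v)=\operatorname{Re}\int_\Omega(G-\alpha F)\overline{Dv}\,dx$. Since $\Omega$ is simply connected, $D$ maps $K$ onto the set of holomorphic functions bounded by one.

### 2.2. The Lagrange multiplier

Boundary values of bounded harmonic functions are understood as nontangential limits.

**Proposition 2.1.** *There is a unique $\lambda\in L^1(\Gamma)$ such that $\lambda\ge0$, $\lambda(1-|\nabla y|)=0$ a.e. on $\Gamma$, and*
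$$
\ell(v)=\int_\Gamma\lambda\,\nabla y\cdot\nabla v\,ds\qquad\forall v\in V^0\cap W^{1,\infty}(\Omega). \tag{2.3}
$$
*For all bounded holomorphic $H$ and $g$ it satisfies*
$$
\int_\Omega(G-\alpha F)\overline H\,dx=\int_\Gamma\lambda F\overline H\,ds, \tag{2.4}
$$
$$
\int_\Omega q\,\overline g\,dx=\int_\Gamma\lambda\,\overline g\,ds. \tag{2.5}
$$

*Proof.* Let $\Phi:\mathbb D\to\Omega$ be conformal, and identify functions on $\Omega$ with their compositions with $\Phi$. By (2.2), the functional $L(H)=\int_\Omega\overline{(G-\alpha F)}H\,dx$ on $\mathcal H^\infty$ satisfies $\|L\|=L(F)$. By Poisson's formula and Fubini's theorem, $L(H)=\int_{\mathbb T}\varphi H\,d\theta$ for some $\varphi\in L^1(\mathbb T)$.

By classical duality [9, Chapter IV, Section 1], the coset $\varphi+z\mathcal H^1$ contains an element whose $L^1$ norm is $\|L\|$. Take $\varphi$ to be this element. Then $\int\varphi F=\int|\varphi|$, so $m=|\varphi|$ satisfies $\varphi=m\overline F$ and $m(1-|F|)=0$.

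Since $\Gamma$ is rectifiable, $m=(\lambda\circ\Phi)|\Phi'|$ defines $\lambda\in L^1(\Gamma)$. This gives (2.4), which is equivalent to (2.3). Taking $H=Fg$ and using $\lambda|F|^2=\lambda$ gives (2.5). Finally, (2.5) determines all Fourier coefficients of the real function $m$, which proves uniqueness. ∎

## 3. Regularity of the optimal state and the Lagrange multiplier

In this section $\Gamma$ is of class $C^\infty$.

**Theorem 3.1.** *Let $\Omega$ be smooth and simply connected, and let $y_d\in L^p(\Omega)$ with $4<p<\infty$. Then*
$$
y\in C^{1,1/2}(\overline\Omega),\qquad u\in C^{1,1/2}(\Gamma),\qquad\lambda\in C^{1,1/2}(\Gamma).
$$
*The three norms are bounded in terms of $\Omega,\alpha,p$ and an upper bound for $\|y_d\|_{L^p(\Omega)}$.*

### 3.1. Preliminary estimates on the disc

By the Kellogg–Warschawski theorem, $\Phi$ extends to a diffeomorphism of the closures. We regard $F,G,q$ as functions on $\mathbb D$ and set $a=|\Phi'|^2$. Then (2.4) reads
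$$
\int_{\mathbb D}a(G-\alpha F)\overline H=\int_{\mathbb T}mF\overline H\,d\theta\qquad\forall H\in\mathcal H^\infty. \tag{3.1}
$$
Elliptic regularity gives $G\in W^{1,p}(\mathbb D)\subset C^\beta(\overline{\mathbb D})$, where $\beta=1-2/p\in(1/2,1)$.

**Lemma 3.2.** *We have $\|F\|_{H^1(\mathbb D)}\lesssim1+\|G\|_{H^1(\mathbb D)}$.*

*Proof.* Write $f^\tau(z)=f(e^{i\tau}z)$, and set $s=1-|F|^2$ on $\mathbb T$. Subtract (3.1) from its rotated version and take $H=F^\tau-F$. Since $ms=0$, we obtain
$$
\begin{aligned}
&\alpha\int_{\mathbb D}a|F^\tau-F|^2+\frac12\int_{\mathbb T}\Big[(m+m^\tau)|F^\tau-F|^2+m^\tau s+ms^\tau\Big]d\theta\\
&\qquad=\operatorname{Re}\int_{\mathbb D}\big[(aG)^\tau-aG-\alpha(a^\tau-a)F^\tau\big]\overline{(F^\tau-F)} .
\end{aligned}\tag{3.2}
$$
The boundary integral is nonnegative, so $\|F^\tau-F\|_{L^2}\lesssim|\tau|(1+\|G\|_{H^1})$. This bounds $\partial_\theta F=izF'$, and hence $F'$, in $L^2(\mathbb D)$. ∎

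Write $d=1-|z|$, and let $\omega_z$ be harmonic measure at $z$. Its density is comparable to $d\,|\zeta-z|^{-2}$. A function $f\in L^2(\mathbb T)$ is identified with its Poisson extension. Its Garsia function $\sigma_f$ is defined by
$$
\sigma_f(z)^2=\int_{\mathbb T}|f-f(z)|^2\,d\omega_z=\min_{c}\int_{\mathbb T}|f-c|^2\,d\omega_z=2\int_{\mathbb D}\mathcal G(z,\cdot)\,|\nabla f|^2,
$$
where $\mathcal G$ is the Green function of $-\Delta$. For $f\in\mathcal H^2$ we have
$$
\sigma_{\operatorname{Re}f}=\sigma_{\operatorname{Im}f},\qquad d|f'|\lesssim\sigma_f\lesssim\|f'\|_{L^2(\mathbb D)}. \tag{3.3}
$$
Indeed, at $z=0$ this follows from Parseval's identity, and at other points from Möbius invariance. Approximating $F$ in $H^1(\mathbb D)$ by polynomials, we deduce that
$$
\sigma_F(z)\to0\quad\text{uniformly as }|z|\to1. \tag{3.4}
$$

Let $Pf(z)=\pi^{-1}\int_{\mathbb D}f(\zeta)(1-z\overline\zeta)^{-2}\,dA(\zeta)$ be the Bergman projection. If $f$ is bounded, then $|Pf|\lesssim\log(2/d)$. If in addition $A\in C^\beta(\overline{\mathbb D})$, the inequality $|\zeta-z|\le|1-z\overline\zeta|$ gives
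$$
|(P(Af))'(z)-A(z)(Pf)'(z)|\lesssim\int_{\mathbb D}|1-z\overline\zeta|^{\beta-3}\lesssim d^{\beta-1}. \tag{3.5}
$$

Let $M_k(\rho,f)$ be the $L^k$ mean of $f$ on the circle $|z|=\rho$. For $k\in\{4,\infty\}$, $0<\gamma_0<\gamma_1<1/2$ and $0<\eta\le1$, define
$$
\Theta(t)=t^{\gamma_0}(t+\eta)^{\gamma_1-\gamma_0},\qquad [f]=\sup_{0<\rho<1}\frac{M_k(\rho,f)}{\Theta(1-\rho)} .
$$
With constants independent of $\eta$, we have
$$
[\sigma_f]\lesssim[d\,\nabla f]\quad(f\in L^2(\mathbb T)),\qquad[d\,(Pf)']\lesssim[f]\quad(f\in L^\infty(\mathbb D)). \tag{3.6}
$$
To see this, note that the integrals of $\mathcal G(z,\zeta)$ and $|1-z\overline\zeta|^{-3}$ over $|\zeta|=1-t$ are at most $\min(d,t)$ and $C(d+t)^{-2}$, respectively. By Minkowski's inequality, (3.6) reduces to
$$
\int_0^1\min(d,t)\frac{\Theta(t)^2}{t^2}\,dt\lesssim\Theta(d)^2,\qquad d\int_0^1\frac{\Theta(t)}{(d+t)^2}\,dt\lesssim\Theta(d).
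$$
Both bounds hold because $\Theta(t)t^{-\gamma_0}$ increases and $\Theta(t)t^{-\gamma_1}$ decreases.

Lemma 3.2 gives $M_2(\rho,F')\lesssim(1-\rho)^{-1/2}$. Combining this with $d|F'|\le1$ yields
$$
M_4(\rho,d\,F')\lesssim(1-\rho)^{1/4}. \tag{3.7}
$$

### 3.2. A Signorini condition for the multiplier

Let $N$ and $\Xi$ be the holomorphic functions, real at $0$, whose real parts are the Poisson extensions of $m$ and $s$. Put $w=\sigma_F^2$. Then
$$
|F|^2=1-s-w\quad\text{in }\mathbb D,\qquad0\le w\le1. \tag{3.8}
$$
Testing (2.5) with the Bergman kernel gives
$$
P(aq)=2\sum_{n\ge0}(n+1)\widehat m(n)z^n=zN'+N+N(0). \tag{3.9}
$$
Since $aq$ is bounded, $N$ is bounded and $|N'|\lesssim\log(2/d)$.

By (3.8), $aq=aG\overline F-\alpha a+\alpha a(s+w)$. The functions $P\overline F$ and $P1$ are constant, and $2Ps=\Xi+s(0)$. Thus (3.5) gives
$$
(P(aq))'=\tfrac\alpha2\,a\,(\Xi+2Pw)'+O(d^{\beta-1}).
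$$
Define $R$ by
$$
zN'=\tfrac\alpha2\,a\,(\Xi+2Pw)+R. \tag{3.10}
$$
Both $N'$ and $\Xi+2Pw$ grow at most logarithmically, so $|\nabla R|\lesssim d^{\beta-1}$. Hence $R\in C^\beta(\overline{\mathbb D})$.

By (3.6), (3.7) and $w\le\sigma_F$, we have $M_4(\rho,(Pw)')\lesssim(1-\rho)^{-3/4}$, so $Pw\in\mathcal H^4$. As $\Xi\in\mathcal H^2$, it follows that $N'\in\mathcal H^2$. Therefore $m\in H^1(\mathbb T)$ and $zN'=\partial_nm-i\partial_\theta m$ on $\mathbb T$. The real part of (3.10) is the announced Signorini condition:
$$
m\ge0,\qquad\partial_nm-\operatorname{Re}(\alpha aPw+R)=\tfrac\alpha2\,as\ge0,\qquad ms=0\quad\text{on }\mathbb T .
$$

We shall work with the imaginary part. On $\mathbb T$ set
$$
b=-\frac{2\,\partial_\theta m}{\alpha a},\qquad B_0=\frac{2\operatorname{Im}R}{\alpha a}\in C^\beta(\mathbb T),\qquad B=2\operatorname{Im}Pw+B_0 .
$$
Since $\partial_\theta m=0$ a.e. on $\{m=0\}$, we obtain
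$$
b=\operatorname{Im}\Xi+B,\qquad sb=0\quad\text{a.e. on }\mathbb T. \tag{3.11}
$$

**Lemma 3.3.** *Let $\kappa(z)=\int_{\mathbb T}|s-s(z)|\,|B-B(z)|\,d\omega_z$. Then $d|\Xi'|\lesssim\sigma_B+\kappa^{1/2}$ in $\mathbb D$.*

*Proof.* Fix $z$ and let $f=\Xi+iB(z)$. Then $f^2\in\mathcal H^1$, and (3.11) gives $\operatorname{Im}f^2=2s\,(B(z)-B)$ on $\mathbb T$. Since $s(z)=\operatorname{Re}f(z)$,
$$
E:=\int_{\mathbb T}|\operatorname{Im}f^2|\,d\omega_z\le2|f(z)|\,\sigma_B(z)+2\kappa(z).
$$
By Poisson's formula, $|(f^2)'|\lesssim E/d$ on the disc of radius $d/2$ about $z$. This gives $d|f(z)f'(z)|\lesssim E$. It also gives $|f|^2\le|f(z)|^2+CE$ on that disc, so $d|f'(z)|\lesssim|f(z)|+E^{1/2}$ by Cauchy's estimate.

Put $X=E^{1/2}$ if $|f(z)|^2\le E$, and $X=E/|f(z)|$ otherwise. In both cases $d|f'(z)|\lesssim X$ and $X^2\le2X\sigma_B(z)+2\kappa(z)$. The assertion follows. ∎

The next lemma recovers $F$ from $\Xi$ and $m$. The modulus of $F$ on $\mathbb T$ is not enough for this, since $F$ could have zeros near $\mathbb T$.

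**Lemma 3.4.** *For $z\in\mathbb D$,*
$$
d|F'|\lesssim d|\Xi'|+w\qquad\text{if }|F(z)|\ge\tfrac12, \tag{3.12}
$$
*and, without any restriction on $z$,*
$$
d|F'|\lesssim d^\beta+d\int_{\mathbb T}\frac{m(\zeta)}{|\zeta-z|^3}\,d\theta, \tag{3.13}
$$
$$
d|F'|\lesssim d|\Xi'|+\sigma_b+w+d^\beta. \tag{3.14}
$$

*Proof.* For fixed $z_0$,
$$
w(z)=\int_{\mathbb T}|F-F(z_0)|^2\,d\omega_z-|F(z)-F(z_0)|^2 .
$$
The first term is nonnegative and harmonic, and the second vanishes to second order at $z_0$. Hence $d|\nabla w|\lesssim w$. Differentiating (3.8) gives $\overline FF'=-\Xi'/2-\partial_zw$, which proves (3.12).

Testing (3.1) with the Bergman kernel gives
$$
P(a(G-\alpha F))(z)=\frac1\pi\int_{\mathbb T}\frac{mF}{(1-z\overline\zeta)^2}\,d\theta .
$$
Differentiating and using (3.5), we obtain (3.13).

Since $d|F'|\le1$, it remains to prove (3.14) when $|F(z)|<1/2$ and $w(z)$ is below a small absolute constant. On $\{m>0\}$ we have $|F|=1$, so $\omega_z(\{m>0\})\le4w(z)$. The arc $I=\{\zeta\in\mathbb T:|\zeta-z|\le2d\}$ has harmonic measure bounded below. Hence so has $I\cap\{m=0\}$.

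On this set $b=0$ a.e., so $|b(z)|\lesssim\sigma_b(z)$ and $\int b^2\,d\omega_z\lesssim\sigma_b(z)^2$. Integrating $\partial_\theta m$ from a zero of $m$ in $I$ and applying the Cauchy–Schwarz inequality, we find
$$
m(\zeta)\lesssim\int_{\{\zeta'\in\mathbb T:\,|\zeta'-z|\le2|\zeta-z|\}}|b|\,d\theta\lesssim|\zeta-z|^{3/2}d^{-1/2}\sigma_b(z).
$$
Substituting this in (3.13) gives (3.14). ∎

### 3.3. Proof of Theorem 3.1

*Step 1: exponents below $1/2$.* We claim that $M_k(\rho,d\,F')\lesssim(1-\rho)^{\gamma_0}$ implies $M_k(\rho,\sigma_F)\lesssim(1-\rho)^{\gamma_1}$.

By (3.6), $[\sigma_F]$ is finite for each $\eta>0$. So is $[\sigma_s]$, because $\sigma_s\le2\sigma_F$. All constants in this step are independent of $\eta$. Since $\beta>1/2$, we have $\sigma_{B_0}\lesssim d^{1/2}\le\Theta(d)$, and (3.6) yields $[\sigma_B]\lesssim[w]+1$. By Lemma 3.3 and $\kappa\le\sigma_s\sigma_B$,
$$
[\sigma_s]\lesssim[d\,\Xi']\lesssim[\sigma_B]+[\sigma_s]^{1/2}[\sigma_B]^{1/2}.
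$$
We absorb $[\sigma_s]$ and use $\sigma_b\le\sigma_s+\sigma_B$ to get $[d\,\Xi']+[\sigma_b]\lesssim[w]+1$. Now (3.6) and (3.14) give
$$
[\sigma_F]\le C_1\big([\sigma_F^2]+1\big).
$$
By (3.4), there is $d_0>0$ such that $\sigma_F\le1/(2C_1)$ for $d\le d_0$. For $d>d_0$ we have $\sigma_F^2\le1\le d_0^{-1/2}\Theta(d)$. Hence $[\sigma_F]\le2C_1(1+d_0^{-1/2})$. Letting $\eta\to0$ proves the claim.

By (3.7), the claim applies with $(k,\gamma_0,\gamma_1)=(4,\frac14,\frac13)$. Together with (3.3) and the mean value inequality for $|F'|^4$, it gives $d|F'|\lesssim d^{1/3-1/4}=d^{1/12}$. A second application, with $k=\infty$, gives
$$
\sigma_F\lesssim d^\gamma\quad\text{and}\quad F\in C^\gamma(\overline{\mathbb D})\qquad\text{for every }\gamma<1/2 .
$$

*Step 2: the exponent $1/2$.* Fix $\gamma<1/2$ with $2\gamma\ge\beta$ and $\gamma+\beta>1$. Then $w(\zeta)\lesssim(1-|\zeta|)^\beta\le|1-z\overline\zeta|^\beta$. As in (3.5), it follows that $|(Pw)'|\lesssim d^{\beta-1}$, so
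$$
B\in C^\beta(\mathbb T). \tag{3.15}
$$
Consequently
$$
\sigma_B\lesssim d^{1/2},\qquad\kappa\lesssim d\int_{\mathbb T}|\zeta-z|^{\gamma+\beta-2}\,d\theta\lesssim d .
$$
Lemma 3.3 gives $d|\Xi'|\lesssim d^{1/2}$, that is, $\Xi\in C^{1/2}(\overline{\mathbb D})$. By (3.11), $m\in C^{1,1/2}(\mathbb T)$.

Where $|F(z)|\ge1/2$, (3.12) gives $d|F'|\lesssim d^{1/2}$. Where $|F(z)|<1/2$, the Hölder continuity of $F$ keeps $z$ at a fixed distance from $\{m>0\}$, and (3.13) gives $d|F'|\lesssim d^\beta$. Thus $F\in C^{1/2}(\overline{\mathbb D})$. This proves the asserted regularity.

*Step 3: uniform bounds.* The constants above depend on $y_d$ only through its $L^p$ norm and the rate of convergence in (3.4). By (3.3), this rate is uniform on compact subsets of $H^1(\mathbb D)$. It therefore suffices to show that $y_{d,j}\rightharpoonup y_d$ in $L^p(\Omega)$ implies $F_j\to F$ in $H^1(\mathbb D)$.

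We first pass to the limit in (3.2). On $\mathbb T$ let $\varrho=\min(1,\operatorname{dist}(\cdot,\{m=0\}))$. Since $m\ge0$ is of class $C^{1,1/2}$, we have $m\lesssim\varrho^{3/2}$. By Schwarz reflection, $F$ extends holomorphically across $\{m>0\}$, and $|\partial_\theta F|\lesssim\varrho^{-1/2}$ there. Distinguishing $|\tau|\le\varrho/2$ from $|\tau|>\varrho/2$, we get
$$
m|F^\tau-F|^2+ms^\tau\lesssim\tau^2 .
$$
Moreover, at each point $ms^\tau=0$ for small $\tau$. After a rotation, the terms in (3.2) containing $m^\tau$ have the same form with $-\tau$ in place of $\tau$. Dividing by $\tau^2$ and using dominated convergence, we obtain
$$
\alpha\int_{\mathbb D}a|\partial_\theta F|^2+\int_{\{m>0\}}m|\partial_\theta F|^2\,d\theta=\operatorname{Re}\int_{\mathbb D}\big(\partial_\theta(aG)-\alpha F\partial_\theta a\big)\overline{\partial_\theta F}. \tag{3.16}
$$
The same identity holds for each $j$.

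By (2.2), $\|y_j-y\|_\alpha^2\le(y_{d,j}-y_d,y_j-y)$. The compact embedding $H^1\subset L^2$ then gives $y_j\to y$ in $H^1(\Omega)$, so $G_j\rightharpoonup G$ in $W^{1,p}$. The functions $\partial_\theta F_j$ are bounded in $L^2(\mathbb D)$ and converge locally uniformly. Hence they converge in $L^{p/(p-1)}(\mathbb D)$, and the right-hand sides of (3.16) converge.

By (3.9) and the uniform bound $|N_j'|\lesssim\log(2/d)$, we have $m_j\to m$ uniformly. On compact arcs of $\{m>0\}$, (3.16) bounds $\partial_\theta F_j$ in $L^2$, and the weak limit is $\partial_\theta F$. Both terms on the left of (3.16) are therefore lower semicontinuous along the sequence. Their sum converges to the corresponding sum for $F$, so each term converges. It follows that $F_j\to F$ in $H^1(\mathbb D)$. ∎

**Remark 3.5.** Lemma 3.2 uses only $G\in H^1$. Thus $y\in H^2(\Omega)$ for every $y_d\in L^2(\Omega)$.

## 4. Finite element approximations and convergence analysis

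In this section $\Omega$ is a convex polygon, and we may assume that $0\in\Omega$. We use the results of Section 2 but not those of Section 3. Now $d(x)$ denotes the distance to $\Gamma$, and $r(x)$ the distance to the set of vertices. The mean of $f$ over a set $E$ is written $\langle f\rangle_E$.

Let $V_h$ be the space of continuous piecewise linear functions on a shape regular, quasi-uniform triangulation with mesh size $h$, and let $V_h^0=V_h\cap H_0^1(\Omega)$. Denote by $I_h$ the Lagrange interpolation and by $R_h$ the Ritz projection onto $V_h^0$. Following [10], let $y_h$ be the minimizer of $J$ over
$$
K_h=\{v_h\in V_h:\ |\nabla v_h|\le1,\ \ (\nabla v_h,\nabla\varphi_h)=0\ \ \forall\varphi_h\in V_h^0\},
$$
and set $u_h=y_h|_\Gamma$.

**Theorem 4.1.** *Let $\Omega$ be a convex polygon, let the meshes be quasi-uniform, and let $y_d\in L^2(\Omega)$. For every $\delta\in(0,1/2)$,*
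$$
\|y-y_h\|_{1,\Omega}+\|u-u_h\|_{H^{1/2}(\Gamma)}\le C_\delta\,h^{1/2-\delta}.
$$

Both solutions are bounded in $H^1(\Omega)$, so we may assume that $h$ is small. By (2.1),
$$
\tfrac12\|y_h-y\|_\alpha^2\le J(v_h)-J(y)+\ell(y_h-y)\qquad\forall v_h\in K_h. \tag{4.1}
$$
We must construct a good element of $K_h$. We must also bound the last term, whose sign is not given by (2.2) because $K_h\not\subset K$. Since $|\partial_ny|\le1$, Green's formula gives
$$
|\ell(v)|\lesssim\|v\|_{0,\Omega}+\|v\|_{L^1(\Gamma)}\qquad\forall v\in H^1(\Omega). \tag{4.2}
$$

### 4.1. Construction of a feasible discrete state

We use the following theorem of Diening, Rolfes and Salgado [7, Theorem 3.1]. Under our assumptions on $\Omega$ and the meshes,
$$
|\nabla R_he|\lesssim\mathcal M[\nabla e]\quad\text{a.e. in }\Omega,\qquad e\in W_0^{1,1}(\Omega), \tag{4.3}
$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator.

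**Lemma 4.2.** *There is $v_h\in K_h$ with $J(v_h)-J(y)\lesssim h|\log h|^{3/2}$.*

*Proof.* Let $\varepsilon=C_0h|\log h|$, with $C_0\ge1$ to be chosen, and let $\Omega_\varepsilon=(1+\varepsilon)\Omega$. On $\Omega$, the distance to $\partial\Omega_\varepsilon$ is comparable to $d+\varepsilon$.

For each vertex $a_j$, let $\nu_j\in\mathbb C$ be the unit inner bisector and put $\zeta_j(x)=\overline{\nu_j}\,(x-(1+\varepsilon)a_j)$. By convexity, $\operatorname{Re}\zeta_j\gtrsim|\zeta_j|$ in $\Omega_\varepsilon$. The function
$$
H(x)=F\Big(\frac{x}{1+\varepsilon}\Big)\prod_j\frac{\zeta_j(x)}{\zeta_j(x)+\varepsilon}
$$
is therefore holomorphic in $\Omega_\varepsilon$ with $|H|<1$, and
$$
1-|H|\gtrsim\frac{\varepsilon}{r+\varepsilon}\quad\text{in }\Omega. \tag{4.4}
$$
Let $v$ and $y_\varepsilon$ be the harmonic functions with $Dv=H$, $Dy_\varepsilon=F(\cdot/(1+\varepsilon))$ and $v(0)=y_\varepsilon(0)=y(0)$. Using $|F|\le1$ and $|F'|\le1/d$, we get
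$$
|y_\varepsilon-y|\lesssim\varepsilon,\qquad|\nabla(y_\varepsilon-y)|\lesssim\min(1,\varepsilon/d),\qquad|\nabla(v-y_\varepsilon)|\lesssim\frac{\varepsilon}{r+\varepsilon}.
$$
With (4.2), this yields
$$
\|v-y\|_\alpha^2+|\ell(v-y)|\lesssim\varepsilon|\log\varepsilon|^{1/2}. \tag{4.5}
$$

Write $v-I_hv=e_0+e_1$, with $e_0\in H_0^1(\Omega)$ and $e_1$ harmonic. Then $v_h=I_hv+R_he_0$ is discrete harmonic. We check the gradient bound at a point $x_0$ interior to a triangle.

Choose $c$ with $|c|=1$ and $cH(x_0)=|H(x_0)|$, and put
$$
S=1-\operatorname{Re}(cH),\qquad W=\frac{S}{d+\varepsilon}.
$$
Since $S$ is positive and harmonic in $\Omega_\varepsilon$, we have $|H'|=|\nabla S|\lesssim W$ in $\Omega$. By Harnack's inequality, $W$ varies by a bounded factor over distances $O(h)$. Hence
$$
|\nabla(v-I_hv)|\lesssim hW,\qquad|v-I_hv|\lesssim h^2S/\varepsilon .
$$
The maximum principle now gives $|e_1|\lesssim h^2S/\varepsilon$, and the same bound follows for $e_0$. We conclude that $\langle|\nabla e_0|\rangle_T\lesssim h\langle W\rangle_T$ on each triangle $T$. If $d\ge h$ on $T$, this follows from the interior gradient estimate for $e_1$. Otherwise it follows from Caccioppoli's inequality at scale $h$ for the equation $\Delta e_0=\Delta(v-I_hv)$.

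The gradient of $R_he_0$ is constant on each triangle. We apply (4.3), using the weak $(1,1)$ inequality for the part of $\nabla e_0$ in $B_{4h}(x_0)$, and obtain
$$
|\nabla(v_h-v)(x_0)|\lesssim h\sup_{\rho\ge h}\rho^{-2}\int_{B_\rho(x_0)\cap\Omega}W. \tag{4.6}
$$
We claim that
$$
\int_{B_\rho(x_0)\cap\Omega}W\lesssim\rho^2\,\frac{|\log\varepsilon|}{\varepsilon}\,S(x_0). \tag{4.7}
$$
Fix constants $0<c''\ll c'\ll1$ and distinguish three cases.

1. If $\rho\le c'(d(x_0)+\varepsilon)$, then (4.7) follows from Harnack's inequality.
2. If $\rho\ge c''(r(x_0)+\varepsilon)$, the integral is $O(\rho|\log\varepsilon|)$ because $S\le2$. By (4.4), $S(x_0)\gtrsim\varepsilon/\rho$.
3. Otherwise $B_\rho(x_0)\cap\Omega$ lies in a half-disc of radius $\rho'\asymp\rho$, based on a side of $\Omega_\varepsilon$, whose fourfold enlargement lies in $\Omega_\varepsilon$. Let $x_*$ be the point at height $\rho'$ above its center. By the Poisson representation of $S$, the integral of $S$ over each chord parallel to the base is $O(\rho S(x_*))$. So the integral in (4.7) is $O(\rho|\log\varepsilon|S(x_*))$. Hopf's barrier gives $S(x_0)\gtrsim(\varepsilon/\rho)S(x_*)$.

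This proves (4.7). For $C_0$ large, (4.6) now gives $|\nabla(v_h-v)(x_0)|\le S(x_0)=1-|\nabla v(x_0)|$. Thus $v_h\in K_h$.

Finally,
$$
\|\nabla(v-v_h)\|_{0,\Omega}+\|\nabla e_0\|_{0,\Omega}\lesssim\|\nabla(v-I_hv)\|_{0,\Omega}\lesssim h\varepsilon^{-1/2}\le h^{1/2}.
$$
Also $v-v_h=e_1+(e_0-R_he_0)$, where $|e_1|\lesssim h$, and $\|e_0-R_he_0\|_{0,\Omega}\lesssim h$ by the Aubin–Nitsche argument. Hence $\|v-v_h\|_\alpha^2+|\ell(v-v_h)|\lesssim h$. Together with (2.1) and (4.5), this proves the lemma. ∎

### 4.2. The consistency error

For $v_h\in K_h$, let $j_h$ be the piecewise constant function whose value on a triangle is the sum of the lengths of the jumps of $\nabla v_h$ across its interior edges. Note that $j_h\le6$. The following discrete counterpart of the Schwarz–Pick lemma shows that these jumps are small where $\nabla v_h$ is close to a unit vector.

**Lemma 4.3.** *There is $\vartheta\in(0,1)$, depending on $\delta$, with the following property. If $v_h\in K_h$, $B_R\Subset\Omega$ is a disc of radius $R\ge h^{1-\delta}$, and $e$ is a unit vector, then*
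$$
\langle j_h\rangle_{B_{\vartheta R}}\lesssim\langle1-e\cdot\nabla v_h\rangle_{B_R}+h .
$$

*Proof.* Put $c=\langle\nabla v_h\rangle_{B_R}$ and $\operatorname{osc}(R)=\langle|\nabla v_h-c|^2\rangle_{B_R}^{1/2}\le1$. Let $U$ be harmonic in $B_R$ with the boundary values of $v_h$. By Dirichlet's principle, $\|\nabla U-c\|_{0,B_R}\lesssim R\operatorname{osc}(R)$.

Let $\phi\in H_0^1(B_R)$ solve $-\Delta\phi=v_h-U$. Let $\phi_h\in V_h^0$ interpolate $\phi$ at the nodes in $B_{R-2h}$ and vanish at all other nodes. By $H^2$ regularity and the trace inequality in the boundary strip of width $O(h)$,
$$
\|\nabla(\phi-\phi_h)\|_{0,B_R}\lesssim(hR)^{1/2}\|v_h-U\|_{0,B_R}.
$$
Since $\|v_h-U\|_{0,B_R}^2=(\nabla(\phi-\phi_h),\nabla v_h-c)_{B_R}$, we get $\|v_h-U\|_{0,B_R}\lesssim(hR)^{1/2}R\operatorname{osc}(R)$.

The difference $U-v_h$ satisfies Galerkin orthogonality in $B_R$. The interior estimate of Nitsche and Schatz [15] therefore gives
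$$
\|\nabla(U-v_h)\|_{0,B_{R/4}}\lesssim h\|\nabla^2U\|_{0,B_{R/2}}+R^{-1}\|U-v_h\|_{0,B_{R/2}}\lesssim(h/R)^{1/2}R\operatorname{osc}(R).
$$
In the plane, $|\nabla^2U|=\sqrt2\,|\nabla(e\cdot\nabla U)|$. Hence $R|\nabla^2U|\lesssim\langle|1-e\cdot\nabla U|\rangle_{B_{R/4}}$ on $B_{R/8}$. Since $1-e\cdot\nabla v_h\ge0$, we obtain
$$
\operatorname{osc}(R/8)\lesssim\langle1-e\cdot\nabla v_h\rangle_{B_R}+(h/R)^{1/2}\operatorname{osc}(R).
$$
We iterate this $\lceil2/\delta\rceil$ times, and then use $\langle j_h\rangle_{B_{\rho/2}}\lesssim\operatorname{osc}(\rho)$, which holds for $\rho\ge4h$. ∎

**Lemma 4.4.** *The multiplier $\lambda$ is bounded. Its harmonic extension $\Lambda$ satisfies*
$$
|\Lambda(x)-\Lambda(x')|\lesssim\big(|x-x'|/r(x)\big)^{1-\delta}
$$
*for all $x,x'\in\overline\Omega$ other than the vertices.*

*Proof.* By convexity $G\in H^1(\Omega)$, so $q\in L^k(\Omega)$ for all $k<\infty$. Taking $g=1$ in (2.5) shows that $\int_\Omega\operatorname{Im}q=0$. We can thus solve
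$$
-\Delta\phi=\operatorname{Re}q,\quad\phi|_\Gamma=0,\qquad\qquad-\Delta\chi=\operatorname{Im}q,\quad\partial_n\chi|_\Gamma=0 .
$$
On a convex polygon, $\phi,\chi\in W^{2,k_0}(\Omega)\subset C^1(\overline\Omega)$ for some $k_0>2$ [11, Chapter 4].

Let $\partial_{\rm tan}$ be the counterclockwise tangential derivative. For complex polynomials $g$, Green's formula and the Cauchy–Riemann equations give
$$
\operatorname{Re}\int_\Omega q\overline g\,dx=\int_\Gamma(\partial_{\rm tan}\chi-\partial_n\phi)\operatorname{Re}g\,ds .
$$
Harmonic polynomials are dense in $C(\Gamma)$, so (2.5) yields $\lambda=\partial_{\rm tan}\chi-\partial_n\phi$. In particular $\lambda$ is bounded, which proves the estimate when $|x-x'|\gtrsim r(x)$.

Within distance $cr(x)$ of $x$, with $c$ small, the boundary is flat or absent. Scaled local $W^{2,2/\delta}$ estimates bound the $C^{1-\delta}$ seminorms of $\nabla\phi$ and $\nabla\chi$ there by $Cr(x)^{\delta-1}$. The local Hölder estimate for harmonic functions transfers this bound from $\lambda$ to $\Lambda$. ∎

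**Lemma 4.5.** *For all $v_h\in K_h$ we have $\ell(v_h-y)\le Ch^{(1-\delta)^2}$.*

*Proof.* Put $X=\ell(v_h-y)$. We may assume that $X>0$ and, since $\ell(1)=0$, that $v_h(0)=0$.

*Step 1: a representation at each scale.* Choose $c_0$ with $B_{4c_0}(0)\subset\Omega$. For $h\le t\le1/2$, let $\varrho_t\ge0$ be a standard mollifier supported in $B_{2c_0t}$, with $\varrho_t\gtrsim t^{-2}$ on $B_{c_0t}$. By convexity,
$$
v^t(x)=(1-t)^{-1}(\varrho_t*v_h)((1-t)x)
$$
is well defined and smooth on $\overline\Omega$. It satisfies $|\nabla v^t|\le1$ and $|v^t-v_h|\lesssim t$. Set
$$
A(t)=\int_\Gamma\lambda\,(1-\nabla y\cdot\nabla v^t)\,ds,\qquad\text{so that}\quad0\le A(t)\le C .
$$

Split $v^t=v_0^t+v_1^t$, with $v_0^t\in H_0^1(\Omega)$ and $v_1^t$ harmonic. Both parts lie in $C^1(\overline\Omega)$. The $H_0^1$ part of $v_h$ has zero Ritz projection, so its $L^2$ norm is $O(h)$. The $H_0^1$ part of $v^t-v_h$ is $O(t)$ by the maximum principle. Thus $\|v_0^t\|_{0,\Omega}\lesssim t$, and (4.2) gives $\ell(v_h)=\ell(v_1^t)+O(t)$.

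Let $\mu$ be the harmonic extension of $\lambda\partial_ny$. Then $|\mu|\le\Lambda$ and
$$
\int_\Gamma\lambda\nabla y\cdot\nabla v_0^t\,ds=\int_\Gamma\mu\,\partial_nv_0^t\,ds=\int_\Omega\mu\,\Delta v^t\,dx .
$$
Applying (2.3) to $v_1^t$ and to $y$, we find
$$
X+A(t)=(\nabla v_h,\nabla\psi)+O(t),\qquad\psi(x')=(1-t)\int_\Omega\mu(x)\,\varrho_t((1-t)x-x')\,dx. \tag{4.8}
$$

*Step 2: an inequality between scales.* The function $\psi$ is supported in $\{d\ge2c_0t\}$ and is harmonic in $\{d>Ct\}$. We differentiate the mollifier where $d\lesssim t$, and use interior estimates elsewhere. With Lemma 4.4 this gives
$$
|\nabla^2\psi|\lesssim d^{-2}(\Lambda+E),\qquad E:=(d/r)^{1-\delta}.
$$
Let $c_1\in(0,1)$ be a small constant depending on $\Omega$, and let $t\ge t_0:=h^{1-\delta}/(c_0c_1)$. In (4.8) we may replace $\psi$ by $\psi-I_h\psi$. Integration by parts on each triangle then yields
$$
|(\nabla v_h,\nabla\psi)|\lesssim h\int_{\{d\ge c_0t\}}j_h\,d^{-2}(\Lambda+E)\,dx. \tag{4.9}
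$$
Since $\int_{\{d=\tau\}}E\,ds\lesssim\tau^{1-\delta}$, the term with $E$ contributes at most $Cht^{-\delta}\le Ct^{1-\delta}$. The region $\frac34\Omega$ contributes $O(h)$.

For $c_1t\le\tau\le1/2$ and a.e. $\xi\in\Gamma$ with $\lambda(\xi)>0$, apply Lemma 4.3 in $B_{c_0\tau}((1-\tau)\xi)$ with $e=\nabla y(\xi)$. This gives
$$
\langle j_h\rangle_{B_{\vartheta c_0\tau}((1-\tau)\xi)}\lesssim1-\nabla y(\xi)\cdot\nabla v^\tau(\xi)+h .
$$
Multiply by $\lambda(\xi)\tau^{-2}$ and integrate in $\xi$ and $\tau$. By Fubini's theorem, the left-hand side becomes the integral of $j_h$ against a nonnegative weight.

The map $(\xi,\tau)\mapsto(1-\tau)\xi$ is bi-Lipschitz, and $d((1-\tau)\xi)\asymp\tau$. So if $c_1$ is small, each $x\notin\frac34\Omega$ with $d(x)\ge c_0t$ lies in the above discs for a set of $(\xi,\tau)$ of measure $\gtrsim d(x)^2$. On this set $\tau\asymp d(x)$, and $\lambda(\xi)\ge\Lambda(x)-CE(x)$ by Lemma 4.4. The weight at $x$ is therefore $\gtrsim d^{-2}(\Lambda-CE)_+$. Together with (4.8) and (4.9), this gives
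$$
X+A(t)\lesssim t^{1-\delta}+h\int_{c_1t}^{1/2}A(\tau)\,\tau^{-2}\,d\tau,\qquad t_0\le t\le\tfrac12. \tag{4.10}
$$

*Step 3: iteration.* Recall that $X>0$, $0\le A\le C$ and $h/t_0\lesssim h^\delta$. Induction on $k\ge1$ in (4.10) gives
$$
X+A(t)\le C_k\big(t^{1-\delta}+h^{k\delta}\big)\qquad\text{for }c_1^{-k}t_0\le t\le\tfrac12 .
$$
Taking $k=\lceil1/\delta\rceil$ and $t=c_1^{-k}t_0$ proves the lemma. ∎

*Proof of Theorem 4.1.* By (4.1) and Lemmas 4.2 and 4.5,
$$
\|y-y_h\|_\alpha^2\lesssim h|\log h|^{3/2}+h^{(1-\delta)^2}\lesssim h^{1-2\delta}.
$$
The estimate for the control follows from the trace theorem. ∎

## 5. Optimality of the regularity exponent

In this section $\Omega=\mathbb D$, so that $a=1$ and $m=\lambda$, and we return to the notation of Section 3. We first construct one singular solution. Then we show that its singularity persists when the target is perturbed.

**Example 5.1.** Let $\alpha>0$ and $m=(\sin\theta)_+^{3/2}$. Choose a function $g$ on $\mathbb T$ that vanishes on $[0,\pi]$, is smooth and positive on $(-\pi,0)$, and equals $\frac3\alpha|\cos\theta|\,|\sin\theta|^{1/2}$ near the ends of $(-\pi,0)$. Let $N$ and $Z$ be holomorphic and real at $0$, with real parts $m$ and $g$ on $\mathbb T$. Denoting the Cauchy projection by $P_+$, define
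$$
F=e^{-Z/2},\qquad G_*=\alpha F+2\big(zP_+(mF)\big)',
$$
$$
y=\operatorname{Re}\int_0^zF,\qquad y_d=y+2\operatorname{Re}(z^2G_*)' .
$$
Then $y_d\in L^p(\mathbb D)$ for all $p<\infty$, and $y$ is the optimal state, with multiplier $m$.

*Verification.* All the functions are smooth up to the boundary away from $\pm1$. By symmetry it suffices to consider $z=e^{i\vartheta}$ with $\vartheta$ near $0$ and $\operatorname{Im}\vartheta\ge0$. By Schwarz reflection, the functions
$$
N-(\sin\vartheta)^{3/2}\qquad\text{and}\qquad Z+\tfrac{3i}\alpha\cos\vartheta\,(\sin\vartheta)^{1/2}
$$
are analytic at $\vartheta=0$. Hence so is $zN'-\frac\alpha2Z$.

Moreover, $F-F(1)$ is a convergent power series in $\vartheta^{1/2}$ without constant term. It follows that $F+\frac12F(1)Z$ has a bounded derivative near $1$, and that $m\,(F-F(1))$ is $C^{1,1}$ on $\mathbb T$ near $1$. Now write
$$
G_*=\alpha\big(F+\tfrac12F(1)Z\big)+F(1)\big(zN'-\tfrac\alpha2Z+N+N(0)\big)+2\big(zP_+[m(F-F(1))]\big)' .
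$$
The first two terms have bounded derivatives near $1$. The derivative of the third lies in every $L^p$, $p<\infty$, near $1$, by the M. Riesz theorem applied after a cutoff. Thus $y_d\in L^p(\mathbb D)$.

Comparing Taylor coefficients shows that $(y_d-y,v)=\operatorname{Re}\int_{\mathbb D}G_*\overline{Dv}$ for $v\in V^0$. We have $|F|\le1$, with equality where $m>0$. Hence, for $v\in K$,
$$
\ell(v)=\operatorname{Re}\int_{\mathbb T}mF\,\overline{Dv}\,d\theta\le\int_{\mathbb T}m\,d\theta=\ell(y).
$$
This proves (2.2) and (2.3). ∎

In this example $s=1-e^{-g}\asymp|\theta|^{1/2}$ for small $\theta<0$. Its Poisson extension therefore satisfies
$$
s(\rho)\gtrsim(1-\rho)^{1/2},\qquad0<\rho<1. \tag{5.1}
$$

**Theorem 5.2.** *Let $\Omega=\mathbb D$, $\alpha>0$ and $4<p<\infty$. The target of Example 5.1 has a neighborhood in $L^p(\Omega)$ such that, for every target in it, none of $y,u,\lambda$ is of class $C^{1,\gamma}$ for any $\gamma>1/2$. In particular, this occurs for polynomial targets.*

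*Proof.* Suppose not. Then there are targets $y_{d,j}\to y_d$ in $L^p$ such that one of $y_j,u_j,\lambda_j$ is $C^{1,\gamma_j}$, with $1/2<\gamma_j\le\beta$. By Schauder theory, this property for $u_j$ implies it for $y_j$. By (3.11) and (3.15), either $\operatorname{Re}\Xi_j=s_j$ or $\operatorname{Im}\Xi_j=b_j-B_j$ lies in $C^{\gamma_j}(\mathbb T)$. Privalov's theorem gives $\Xi_j\in C^{\gamma_j}(\overline{\mathbb D})$.

By the proof of Theorem 3.1, $s_j$ is bounded in $C^{1/2}(\mathbb T)$ and $B_j$ is bounded in $C^\beta(\mathbb T)$. Also $s_j\to s$ and $m_j\to m$ uniformly. Now $m>0$ on one side of $1$, and $s>0$ on the other. So for large $j$ there are boundary points $\zeta_j$ of the set $\{m_j>0\}\subset\mathbb T$ with $\zeta_j\to1$. At these points $s_j=0$ by continuity, and $b_j=0$ because $m_j$ has a minimum.

Thus $f_j=\Xi_j+iB_j(\zeta_j)$ vanishes at $\zeta_j$. By (3.11),
$$
|\operatorname{Im}f_j^2|=2s_j\,|B_j-B_j(\zeta_j)|\le C|\zeta-\zeta_j|^{\beta+1/2}\quad\text{on }\mathbb T,
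$$
with $C$ independent of $j$. The Schwarz integral formula gives $|(f_j^2)''(\rho\zeta_j)|\le C(1-\rho)^{\beta-3/2}$. Since $\beta>1/2$, we can integrate twice from the boundary and obtain
$$
f_j(\rho\zeta_j)^2=c_j(1-\rho)+O\big((1-\rho)^{\beta+1/2}\big),
$$
with a remainder that is uniform in $j$. As $f_j\in C^{\gamma_j}$ with $\gamma_j>1/2$, we must have $c_j=0$. Hence $s_j(\rho\zeta_j)^2\le C(1-\rho)^{\beta+1/2}$. Letting $j\to\infty$ contradicts (5.1).

The last assertion follows from the density of polynomials in $L^p(\Omega)$. ∎

## 6. Concluding Remarks

For planar harmonic states with energy regularization, a constant gradient bound leads to a Signorini condition for the Lagrange multiplier. On smooth simply connected domains, with targets in $L^p$, $p>4$, this gives $C^{1,1/2}$ regularity of the state, the control and the multiplier, and the exponent cannot be improved. On convex polygons with quasi-uniform meshes, the linear finite element method converges with every order below $1/2$.

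We do not know whether the method converges with first order. Our proofs rely on the holomorphy of the gradient, so they do not cover three dimensions, a nonzero source term, or the operator $-\Delta+1$ used for Neumann control in [10].
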